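\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{deft}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eqd}{\stackrel{d}{=}}
\numberwithin{equation}{section}

\begin{document}

\title{L\'evy processes with the same $A$-transform can have locally arbitrary stopping regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $A$-transform method reads an optimal stopping rule for a L\'evy process off a transform $Q$ of the reward $g$, assuming that $g$ and $Q$ are co-monotone. For increasing $g$ the transform depends only on the law of the supremum $\eta$ up to an exponential time. We show what happens without co-monotonicity.

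Let $g$ be an exponential polynomial increasing to infinity, and let $Q$ have a single, simple zero. Suppose that $\eta$ has a suitable exponential moment and that its ladder height process has a non-increasing L\'evy density and no drift. We prove an alternative. Either $g$ and $Q$ are co-monotone, and all L\'evy processes with this law of $\eta$ stop on the same half-line. Or there is an interval $J$ such that, for \emph{every} open $U\subset J$, one of these processes stops on almost the same half-line with $U$ removed. The reward $x^3+K$ with $K$ large is of the second kind.

If the ladder height process has a drift, the alternative fails for some cubic. The second behaviour nevertheless occurs among jump diffusions for every increasing polynomial that is not log-concave. Finally, for a non-monotone reward we show that co-monotonicity is not sufficient.
\end{abstract}

\tableofcontents

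\section{Introduction}

In the papers \cite{NS,KS,Surya,MS,CST,MM} one-sided optimal stopping problems for L\'evy processes were solved from the law of the maximum of the process. Boguslavskaya \cite{Bog} proposed to solve multi-sided problems in a similar way, by means of the $A$-transform. In the present paper we construct examples that show how far this method can be taken.

Let $X$ be a real L\'evy process started at $0$, with its usual augmented filtration, and fix $q>0$. The value function and the stopping region are
\begin{equation}\label{problem}
V^*(x)=\sup_{\tau}\E\left(e^{-q\tau}g(x+X_\tau)\right),\qquad D=\{x\mid V^*(x)=g(x)\}.
\end{equation}
The supremum is over all stopping times, and the payoff is zero on $\{\tau=\infty\}$. Let $e_q$ be an independent exponential time of rate $q$. Let $x+\eta(x)$ be the position at which $g(x+X_t)$, $0\le t\le e_q$, first attains its maximum. Theorem 3.1 of \cite{Bog} states that it is optimal to stop on entering
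\[
S=\{x\mid \A^{\eta(x)}\{g\}(x)\ge0\},
\]
provided that $g$ and $\A^{\eta(x)}\{g\}$ are co-monotone where the latter is non-negative.

For increasing $g$ we have $\eta(x)=\eta:=\sup_{t\le e_q}X_t$, and the transform is a single function $Q$. One may hope to weaken the hypothesis, possibly with a different recipe for $S$. For a polynomial reward one may at least hope for finitely many thresholds, as for Brownian motion (cf.\ \cite{CM}).

Our results concern \emph{admissible} laws of $\eta$: those with an exponential moment whose ladder height process has a non-increasing L\'evy density. Suppose that $Q$ has a single, simple zero $z$, so that $S=[z,\infty)$. We call the reward and the law \emph{universal} on an interval $J$ if, for every open $U\subset J$, some L\'evy process with this law of $\eta$ has
\[
D=[z',\infty)\setminus U,
\]
with $z'$ as close to $z$ as we wish. For instance, $D\cap J$ can be a Cantor set of any dimension in $[0,1]$. All these processes have the same $A$-transform. Hence no recipe that uses only $g$ and the laws of $\eta(x)$ can find $D$, or even bound the number of its components.

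The main result, Theorem \ref{main}, concerns exponential polynomials increasing to infinity whose transform has a single, simple zero. It states that, for an admissible law without upward creeping, \emph{every} failure of co-monotonicity gives universality. This includes the cubic $x^3+K$ for large $K$. The creeping condition is exact: for every admissible law with creeping the statement is false for some cubic (Theorem \ref{creep}).

Still, every admissible law, including that of Brownian motion, is universal with some increasing polynomial (Theorem \ref{everylaw}). Every increasing polynomial that is not log-concave is universal with some law, and jump diffusions suffice (Theorem \ref{everypoly}). In Section \ref{nonmon} we show that the theorem of \cite{Bog} does not hold for all non-monotone rewards, even under its own hypothesis.

The co-monotone case of Theorem \ref{main} is due to Surya \cite{Surya}. Mordecki and Mishura \cite{MM} relaxed his conditions to the left of the threshold, but kept the monotonicity of $Q$ to the right of it. Lin and Yao \cite{LY} proved that non-negative, increasing, right-continuous, log-concave rewards have one-sided solutions for all L\'evy processes. The closest earlier negative result is that of Hsiau, Lin and Yao \cite{HLY}: if a non-negative reward is not increasing and log-concave, then threshold rules fail for some Brownian motion with drift.

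Two-sided solutions for processes with jumps are studied in \cite{CST,MO}, and Egami and Koike \cite{EK} solve spectrally negative examples with several continuation intervals. It is classical that irregular contact sets can be produced by tailoring the reward to the set \cite{Sch}. Here the reward and one Wiener--Hopf factor are fixed before the set is chosen. We know of no earlier example of a L\'evy process and a polynomial reward for which $D$ has infinitely many components.

Our construction is the following.
\begin{itemize}
\item We keep the ascending Wiener--Hopf factor and vary the descending one. This is an instance of Vigon's theory of friends \cite{Vigon}.
\item As in Mordecki and Salminen \cite{MS}, we write the candidate value function as the potential of a function $m$. We choose the descending factor so that $m\ge0$ touches zero at a point where $Q$ decreases.
\item The corner of $Q^+$ at $z$ lets us prescribe changes of $m$ through a Volterra equation. We use it to make $m$ vanish on a whole interval $J$. The difficulty is to keep the L\'evy measure positive, and this is where the absence of creeping is used.
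\item We add to $g$ a small smooth function that is positive exactly on $U$, and correct the descending factor once more.
\end{itemize}

\section{Definitions}

We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_1$ for the $L^1$ norm, and $*$ for convolution on $[0,\infty)$. Smooth means $C^\infty$.

\subsection{The random variable $\eta$}

Let $\Pi$ be the L\'evy measure of $X$, and let $Y$ be a copy of $-\inf_{t\le e_q}X_t$ independent of $\eta$. We use the following known facts.
\begin{itemize}
\item[(W1)] Each of $\eta$ and $Y$ has the law of a subordinator (the ladder height process) at an independent exponential time, and $X_{e_q}\eqd\eta-Y$. Such laws are infinitely divisible without drift. There is no other representation of $X_{e_q}$ as a difference of independent non-negative infinitely divisible variables without drift \cite[Chapter 9]{Sato}.
\item[(W2)] If this exponential time is normalised to have rate $1$, the L\'evy measure of the subordinator behind $Y$ has tail $y\mapsto q^{-1}\E\,\Pi(-\infty,-y-\eta)$. The symmetric formula holds for $\eta$ \cite[Section 5.1]{Vigon}.
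\item[(W3)] A subordinator with drift $s>0$, taken at an independent exponential time of rate $1$, has a continuous positive density $\upsilon$ on $[0,\infty)$. The probability that it hits $y$ before that time is $s\upsilon(y)$ \cite[Chapter 1]{Bertoin}.
\end{itemize}

\begin{deft}
A random variable $\nu\ge0$, not identically zero, is \emph{admissible} if $\E e^{\lambda\nu}<\infty$ for some $\lambda>0$ and
\begin{equation}\label{symbol}
a(u):=\frac1{\E e^{u\nu}}=1-su+\int_0^\infty(1-e^{uy})\,n(y)\,dy,\qquad \operatorname{Re}u\le\lambda,
\end{equation}
where $s\ge0$, the function $n\ge0$ is non-increasing, and $\int_0^\infty(y\wedge1)n(y)dy<\infty$.
\end{deft}

Such a $\nu$ is a subordinator at an exponential time. So it is unbounded, and $\Prob(\nu<\delta)>0$ for all $\delta>0$. By (W1) and (W2), a non-zero $\eta$ with an exponential moment is admissible whenever the upward jumps of $X$ have a non-increasing L\'evy density. The case $s>0$ is the one in which $X$ creeps upwards.

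We also need an inversion formula. Let $Y$ be a subordinator with drift $b$ and L\'evy density $k$, taken at an independent exponential time of rate $\kappa$. Let $f$ be continuous, piecewise smooth and zero on a left half-line. Then
\begin{equation}\label{inversion}
\begin{gathered}
\E\, m_f(x-Y)=\kappa f(x),\quad\text{where}\\
m_f(x)=\kappa f(x)+bf'(x+)+\int_0^\infty\big(f(x)-f(x-y)\big)k(y)dy.
\end{gathered}
\end{equation}
Indeed, values of $f$ far to the right play no role, so we may assume that $f$ has compact support. The two sides then have the same Laplace transform, and both are right-continuous.

\subsection{$A$-transform}

Let $\nu$ be admissible. Until Section \ref{nonmon}, a \emph{reward} is an increasing function
\[
g(x)=\sum_{i=1}^N c_ix^{k_i}e^{r_ix},\qquad k_i\in\{0,1,\dots\},\quad r_i\in(-\infty,\lambda),
\]
with $g(+\infty)=+\infty$. The $A$-transform of \cite{Bog} sends $e^{ux}$ to $a(u)e^{ux}$, and acts on $x^ke^{ux}$ by differentiation in $u$. Hence $\A^\nu\{g\}=\A g$, where
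\begin{equation}\label{operator}
\A\varphi(x)=\varphi(x)-s\varphi'(x)+\int_0^\infty\big(\varphi(x)-\varphi(x+y)\big)n(y)dy.
\end{equation}
We use \eqref{operator} for other smooth functions as well. It involves only the values of $\varphi$ on $[x,\infty)$, and
\begin{equation}\label{bound}
\|\A\varphi\|\le\|\varphi\|+s\|\varphi'\|+\int_0^\infty\min\big(2\|\varphi\|,\,y\|\varphi'\|\big)n(y)dy.
\end{equation}
The averaging property
\begin{equation}\label{averaging}
\E\,(\A\varphi)(x+\nu)=\A\big[\E\varphi(\cdot+\nu)\big](x)=\varphi(x)
\end{equation}
holds by \eqref{symbol} for exponential polynomials with exponents below $\lambda$. By Fourier inversion it also holds for $\varphi\in C_c^\infty(\R)$.

\subsection{Profiles and universal pairs}

\begin{deft}
A \emph{profile} is a smooth function $P$ on $\R$ with exactly one zero $z$, such that $P'(z)>0$, $P'(x)>0$ for all large $x$, and $P(+\infty)=+\infty$. A point $x\ge z$ is a \emph{record point} if $P(y)\le P(x)$ for all $y\le x$. A \emph{window} is an interval $[\alpha,\beta]\subset(z,\infty)$ such that all points of $[z,\infty)\setminus[\alpha,\beta]$ are record points.
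\end{deft}

Every profile has a window, and $P'\ge0$ at record points. If $g$ is a reward, then the leading term of $Q=\A g$ at $+\infty$ is a positive multiple of that of $g$. So $Q$ is a profile exactly when it has a single real zero and this zero is simple.

\begin{deft}\label{universal}
Let $Q=\A g$ be a profile with zero $z$, and let $J$ be a non-empty bounded open interval with $\inf J>z$. The pair $(g,\nu)$ is \emph{universal on $J$} if for every open $U\subset J$ and every $\delta>0$ there is a L\'evy process with $\eta\eqd\nu$ whose stopping region is $D=[z',\infty)\setminus U$ for some $z'\in[z,z+\delta)$.
\end{deft}

\section{Main results. Prescribing the stopping region}

In this section $\nu$ is a fixed admissible random variable.

\subsection{The candidate process and the candidate value function}

\begin{deft}
A \emph{kernel} is a smooth function $k$ on $[0,\infty)$ that equals a positive multiple of $e^{-y}$ for large $y$ and satisfies
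\[
|k|:=\int_0^\infty k(y)dy<1,\qquad \A k>0\ \text{ on }[0,\infty).
\]
\end{deft}

For example, $\varepsilon e^{-y}$ is a kernel for $0<\varepsilon<1$. Kernels are positive, since at a non-positive minimum \eqref{operator} would give $\A k\le0$. We shall often use the following observation.
\begin{itemize}
\item[(K)] Let $k$ be a kernel. Let $w_j$ be smooth functions on $[0,\infty)$ that vanish outside a fixed interval $[0,L]$, with $\|w_j\|_1\to0$ and $\liminf_j\inf_{y\ge0}\A w_j(y)\ge0$. Then $k+w_j$ is a kernel for large $j$.
\end{itemize}
Indeed, $\A k$ has a positive minimum on $[0,L]$, and $\A w_j=0$ beyond $L$. By \eqref{bound}, the two limit conditions hold if $\|w_j\|+\|w_j'\|\to0$.

Given $b>0$ and a kernel $k$, put $c=q/(1-|k|)$ and $\hat k(u)=\int_0^\infty e^{-uy}k(y)dy$. The candidate process is defined by $\E e^{uX_t}=e^{t\psi(u)}$, $u\in i\R$, where
\begin{equation}\label{psi}
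\psi(u)=q-c\,a(u)\big(1+bu-\hat k(u)\big).
\end{equation}
For a profile $P$ with zero $z$, the candidate value function is $V(x)=\E P^+(x+\nu)$. We also put
\[
\B_{b,k}P(x)=P(x)+bP'(x)-\int_z^xk(x-y)P(y)dy\quad\text{for }x\ge z,
\]
and $\B_{b,k}P(x)=0$ for $x<z$. Whatever the kernel,
\begin{equation}\label{record}
\B_{b,k}P(x)\ge(1-|k|)P(x)\quad\text{at every record point }x.
\end{equation}

\begin{deft}
A profile $P$ is \emph{flat} on a non-empty open interval $J\subset(z,\infty)$ if there are $b>0$ and a kernel $k$ such that $\B_{b,k}P\ge0$ on $\R$ and $\B_{b,k}P=0$ on $J$.
\end{deft}

By \eqref{record}, such a $J$ lies in every window, and the inequality only needs to be checked on a window.

\subsection{Auxiliary lemmas}

The existence statement in the first lemma is a case of Vigon's theorem on friends \cite{Vigon}. We include the computation because we need the L\'evy measure.

\begin{lemma}\label{process}
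Formula \eqref{psi} defines a L\'evy process $X$ with $\eta\eqd\nu$. If $P$ is a profile and $m=\B_{b,k}P\ge0$, then
\begin{equation}\label{green}
\E P^+(x+\nu)=c\,\E\int_0^\infty e^{-qt}m(x+X_t)dt.
\end{equation}
\end{lemma}

\begin{proof}
For $y>0$ and imaginary $u$, a change of variable gives
\[
\int_0^\infty(e^{-ut}-1)\big(k(t)-k(t+y)\big)dt=(1-e^{uy})\hat k(u)+\int_0^y(e^{u(y-v)}-1)k(v)dv.
\]
Also $\int_0^\infty(e^{-ut}-1)k'(t)dt=u\hat k(u)$. Since $\|k-k(\cdot+y)\|_1\le C(y\wedge1)$, the function $\A k$ is integrable, and Fubini's theorem yields
\[
\int_0^\infty(e^{-uy}-1)\A k(y)dy=a(u)\hat k(u)-|k|+\int_0^\infty(e^{uy}-1)n_k(y)dy.
\]
Here $n_k(y)=\int_0^\infty k(v)n(y+v)dv\le n(y)$. We substitute this in \eqref{psi} and integrate by parts in the term $bu\,a(u)$, to get
\begin{equation}\label{LK}
\begin{aligned}
\psi(u)/c={}&(s-b)u+sbu^2+\int_0^\infty(e^{-uy}-1)\A k(y)dy\\
&+\int_0^\infty(e^{uy}-1)(n-n_k)(y)dy+b\int_0^\infty(e^{uy}-1-uy)(-dn(y)).
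\end{aligned}
\end{equation}
All three measures are positive, and $\int(y^2\wedge y)(-dn(y))<\infty$. So \eqref{LK} is a L\'evy--Khintchine formula.

Let $Y$ be as in \eqref{inversion} with $\kappa=1-|k|$, independent of $\nu$. By \eqref{psi},
\[
\E e^{uX_{e_q}}=\frac q{q-\psi(u)}=\E e^{u\nu}\,\E e^{-uY}.
\]
Thus $X_{e_q}\eqd\nu-Y$, and (W1) gives $\eta\eqd\nu$. Finally $m=m_f$ for $f=P^+$. So \eqref{inversion} gives $\E m(x+X_{e_q})=(1-|k|)\E P^+(x+\nu)$, which is \eqref{green}.
\end{proof}

Next we show how to change $\B_{b,k}P$ by changing $k$. Let $P$ be a profile with zero $z$ and window $[\alpha,\beta]$. Put $\varrho(y)=P''(z+y)$, and let $\gamma$ be the solution on $[0,\infty)$ of the Volterra equation of the second kind
\begin{equation}\label{resolvent}
P'(z)\gamma+\varrho*\gamma=-\varrho/P'(z).
\end{equation}
It is smooth, because $\varrho$ is. Fix a smooth function $\zeta$ with bounded support that equals $1$ on $[0,\beta-z]$. For $d\in C_c^\infty(z,\infty)$ define
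\begin{equation}\label{T}
Td=\frac{\xi}{P'(z)}+\zeta\cdot(\gamma*\xi),\qquad \xi(y)=d''(z+y),\quad y\ge0.
\end{equation}

\begin{lemma}\label{volterra}
We have $\B_{b,k+Td}P=\B_{b,k}P-d$ on $[\alpha,\beta]$.
\end{lemma}

\begin{proof}
Let $F(y)=\int_0^yTd(v)P(z+y-v)dv$. Since $P(z)=0$, we have $F(0)=F'(0)=0$ and $F''=P'(z)Td+\varrho*Td$. By \eqref{resolvent}, this equals $\xi$ on $[0,\beta-z]$. Hence $F(y)=d(z+y)$ there.
\end{proof}

\begin{lemma}\label{stable}
Let $P$ be flat on $J$, with parameters $b,k$. Let smooth functions $P_j$ converge to $P$ locally uniformly with all derivatives. Suppose that $P_j(+\infty)=+\infty$ and that, for some $R$ independent of $j$, we have $P_j<0$ on $(-\infty,-R]$ and $P_j'>0$ on $[R,\infty)$.

Then for large $j$ the function $P_j$ is a profile and is flat on $J$, with parameters $b,k_j$. Its zero $z_j$ tends to $z$. The differences $k_j-k$ vanish outside a fixed bounded interval and tend to zero in $C^1$.
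\end{lemma}

\begin{proof}
Choose $\alpha>z$ with $P'>0$ on $[z,\alpha]$. We may assume that $-R<z<\alpha<R$. Choose $\beta>R$ with $P(\beta)>\max_{[z,R]}P$. By $C^1$ convergence on $[-R,\beta]$, for large $j$ the function $P_j$ is a profile, $z_j\to z$, and $[\alpha,\beta]$ is a window for both $P$ and $P_j$.

Put $m=\B_{b,k}P$ and $m_j=\B_{b,k}P_j$. Since $k$ is smooth, $m_j\to m$ with all derivatives on compact subsets of $(z,\infty)$. Take $\chi\in C_c^\infty(z,\infty)$ equal to $1$ on $[\alpha,\beta]$, and let $d_j=\chi\cdot(m_j-m)$.

Let $T_j$ be the operator \eqref{T} for $P_j$, with one $\zeta$ for all large $j$. By Gronwall's inequality the corresponding $\gamma_j$ are uniformly bounded on the support of $\zeta$. Since $(\gamma_j*\xi_j)'=\gamma_j*\xi_j'$, it follows that $T_jd_j\to0$ in $C^1$, with supports in a fixed bounded interval. By (K), $k_j=k+T_jd_j$ is a kernel for large $j$. By Lemma \ref{volterra}, $\B_{b,k_j}P_j=m_j-d_j=m$ on $[\alpha,\beta]$.
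\end{proof}

\begin{lemma}\label{flatuniv}
If $g$ is a reward and $Q=\A g$ is a profile that is flat on $J$, then $(g,\nu)$ is universal on $J$. The processes can be taken of the form \eqref{LK}.
\end{lemma}

\begin{proof}
Given an open $U\subset J$, choose a smooth $W\ge0$ with $\{W>0\}=U$. By \eqref{operator}, $\A W$ is smooth, non-positive to the left of $J$, and zero to the right of $J$. So Lemma \ref{stable} applies to $P_j=Q+\A W/j$.

Fix a large $j$ and write $P=P_j$. Its zero $z'$ lies in $[z,z+\delta)$ and to the left of $J$. There are $b$ and $k$ such that $m=\B_{b,k}P$ is non-negative and vanishes outside the closed set $\Gamma=[z',\infty)\setminus U$.

Let $X$ be the process of Lemma \ref{process} for these $b$ and $k$, and let $V(x)=\E P^+(x+\nu)$. By \eqref{averaging},
\[
V(x)-g(x)=W(x)/j+\E P^-(x+\nu).
\]
The last term is zero for $x\ge z'$ and positive for $x<z'$. Thus $V\ge g$, with equality exactly on $\Gamma$. By \eqref{green} and the strong Markov property, for any stopping time $\tau$,
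\[
V(x)=c\,\E\int_0^\tau e^{-qt}m(x+X_t)dt+\E\left(e^{-q\tau}V(x+X_\tau)\right)\ge\E\left(e^{-q\tau}g(x+X_\tau)\right).
\]
Equality holds when $\tau$ is the time at which $x+X$ enters $\Gamma$. Hence $V^*=V$ and $D=\Gamma$.
\end{proof}

It remains to produce a flat interval. The next lemma is a smooth version of the fact that a subordinator without drift does not hit points.

\begin{lemma}\label{peak}
Let $s=0$ and $x_0\in\R$. There are smooth functions $p_j:\R\to[0,1]$, each equal to $1$ in some neighbourhood of $x_0$, such that $\A p_j\ge0$ and $\|p_j\|_1\to0$.
\end{lemma}

\begin{proof}
If $\nu$ had a density bounded by $j$, then $1/a(-u)\le j/u$ for $u>0$. This is impossible, because $a(-u)/u\to s=0$. So there is a non-negative $\phi\in C_c^\infty(\R)$ with $\|\phi\|_1=1$ and $\E\phi(\nu)>j$. The function $v(x)=j^{-1}\E\phi(x-x_0+\nu)$ satisfies $v(x_0)>1$ and $\|v\|_1=1/j$. By \eqref{averaging}, $\A v\ge0$.

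Fix a smooth concave $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega=1$ on $[1,\infty)$, and put $p_j=\omega(v)$. Then $\|p_j\|_1\le\omega'(0)/j$. Concavity gives $\omega(t)-\omega(t')\ge\omega'(t)(t-t')$ for all $t,t'\ge0$. Using this in \eqref{operator} with $t=v(x)$, and with $t'=0$ and $t'=v(x+y)$, we get $\A p_j\ge\omega'(v)\A v\ge0$.
\end{proof}

\begin{lemma}\label{flatten}
Let $s=0$, and let $P$ be a profile that is not monotone on $[z,\infty)$. Then $P$ is flat on some interval on which $P'<0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a zero.} Fix a window $[\alpha,\beta]$. Choose the kernel $k_0=\varepsilon e^{-y}$ so small that
\[
F(x)=P(x)-\int_z^xk_0(x-y)P(y)dy>0\quad\text{on }[\alpha,\beta].
\]
The function $-P'/F$ is positive somewhere in the window and non-positive at its ends. Let $1/b$ be its maximum, attained at $x_0\in(\alpha,\beta)$. Then $P'(x_0)<0$. The function $m_0=\B_{b,k_0}P=F+bP'$ is non-negative on the window and vanishes at $x_0$.

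\emph{Step 2: a non-degenerate zero.} Take a non-negative $d\in C_c^\infty(\alpha,\beta)$ equal to $(x-x_0)^2$ near $x_0$. By (K), $k=k_0-\varepsilon'Td$ is a kernel for small $\varepsilon'>0$. By Lemma \ref{volterra}, $m=\B_{b,k}P$ equals $m_0+\varepsilon'd$ on the window. Hence $m\ge0$, $m(x_0)=m'(x_0)=0$ and $m''(x_0)>0$.

\emph{Step 3: an interval of zeros.} Let $I\subset(\alpha,\beta)$ be an open interval around $x_0$ on which $m''>0$ and $P'<0$. With $p_j$ from Lemma \ref{peak}, define $h_j$ on $I$ by
\[
h_j''=m''p_j,\qquad h_j(x_0)=h_j'(x_0)=0.
\]
Then $0\le h_j\le m$ on $I$, and $h_j=m$ near $x_0$. Fix $\chi\in C_c^\infty(I)$ with values in $[0,1]$ and equal to $1$ near $x_0$, and put $d_j=\chi h_j$. The function $m-d_j$ is non-negative and vanishes on an interval around $x_0$. By Lemma \ref{volterra}, it suffices to show that $k+Td_j$ is a kernel for some $j$.

\emph{Step 4: positivity of the L\'evy measure.} Write
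\[
d_j''=\varphi p_j+r_j,\qquad \varphi=\chi m''\ge0,\qquad r_j=2\chi'h_j'+\chi''h_j.
\]
On $I$ we have $|h_j|+|h_j'|\le C\|p_j\|_1$ and $|h_j''|\le C$. So $\|r_j\|\to0$ and $\|r_j'\|\le C$. The functions $\xi_j=d_j''(z+\cdot)$ are uniformly bounded and tend to zero in $L^1$. Also $(\gamma*\xi_j)'=\gamma(0)\xi_j+\gamma'*\xi_j$. Therefore
\[
Td_j=\frac{(\varphi p_j)(z+\cdot)}{P'(z)}+v_j,\qquad \|v_j\|\to0,\quad\|v_j'\|\le C,
\]
with all supports in a fixed bounded interval. In particular $\|Td_j\|_1\to0$. Since $s=0$, inequality \eqref{bound} and dominated convergence give $\|\A v_j\|\to0$.

For the main term we have
\[
\A(\varphi p_j)(x)=\varphi(x)\A p_j(x)+\int_0^\infty\big(\varphi(x)-\varphi(x+y)\big)p_j(x+y)n(y)dy.
\]
The first summand is non-negative. For any $\delta>0$, the second is at most
\[
C\int_0^\delta y\,n(y)dy+Cn(\delta)\|p_j\|_1
\]
in absolute value, so it tends to zero uniformly in $x$. Thus (K) applies to $w_j=Td_j$.
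\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{main}
Let $\nu$ be admissible with $s=0$, and let $g$ be a reward. Suppose that $Q=\A^\nu\{g\}$ has a single real zero $z$, and that this zero is simple.
\begin{itemize}
\item[(i)] If $g$ and $Q$ are co-monotone on $[z,\infty)$, that is, if $Q$ is non-decreasing there, then $D=[z,\infty)$ for every L\'evy process with $\eta\eqd\nu$.
\item[(ii)] Otherwise $(g,\nu)$ is universal on some interval $J$ on which $Q>0$ and $Q'<0$. In particular, every relatively closed subset of $J$ equals $D\cap J$ for some L\'evy process with $\eta\eqd\nu$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) follows from Lemmas \ref{flatten} and \ref{flatuniv}.

For part (i) we recall the argument of \cite{NS,Surya}. By \eqref{averaging}, $V(x)=\E Q^+(x+\eta)\ge g(x)$, with equality exactly on $[z,\infty)$. On $\{\tau<e_q\}$ we have $\eta\ge X_\tau+\tilde\eta$, where $\tilde\eta$ is a copy of $\eta$ independent of the past. Since $Q^+$ is non-decreasing, $V(x)\ge\E(e^{-q\tau}V(x+X_\tau))$. For the entry time into $[z,\infty)$ we have $\eta=X_\tau+\tilde\eta$ on $\{\tau<e_q\}$, and $Q^+(x+\eta)=0$ almost surely elsewhere. So this time has payoff $V(x)$, and $V^*=V$.
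\end{proof}

\section{The role of creeping}

\subsection{The condition $s=0$ is necessary}

\begin{theorem}\label{creep}
Let $\nu$ be admissible with $s>0$. There is an increasing cubic $g$ such that $Q=\A g$ is a profile that is not monotone on $[z,\infty)$, but $(g,\nu)$ is not universal on any interval.
\end{theorem}

\begin{proof}
Let $Q(x)=1+x^3-3\varepsilon^2x$ and $g(x)=\E Q(x+\nu)$, where $0<\varepsilon\le1/20$ will be chosen small, depending only on $\nu$. Then $\A g=Q$, and $g'>0$ if $\varepsilon^2<\operatorname{Var}\nu$. The function $Q$ is a profile with zero $z\in(-2,-1)$ and window $[-\varepsilon,2\varepsilon]$, and $Q'(0)<0$.

Suppose that $(g,\nu)$ is universal on $J$. Fix two points of $J$ at a distance $r\in(0,1/10]$. Let $U\subset J$ be the union of the two open intervals of radius $\ell\le r/10$ around them. Let $X$ have $\eta\eqd\nu$ and $D=[z',\infty)\setminus U$ with $z\le z'<-1$. We obtain a contradiction for small $\ell$.

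\emph{Step 1: the descending factor.} Let $\upsilon$ be the density of $\nu$. By (W1) and (W2), $Y$ is as in \eqref{inversion} with $\kappa=1$, some $b\ge0$, and
\[
k(y)=q^{-1}\int_{(y,\infty)}\upsilon(w-y)\,\Pi(-dw).
\]
This $k$ need not be a kernel. By (W3) and the strong Markov property, $\upsilon(w+t)\ge s\upsilon(t)\upsilon(w)$. Hence
\begin{equation}\label{harnack}
k(y')\le Ck(y)\quad\text{for }0<y\le y'\le y+2.
\end{equation}
Here and in Step 2, $C$ depends only on $\nu$.

Let $f=Q^+$ and $m=m_f$. The function $m$ is zero on $(-\infty,z)$, continuous on $(z,\infty)$, and non-negative outside the window. By \eqref{inversion},
\[
V_0(x):=\E f(x+\nu)=\E m(x+X_{e_q}).
\]
We have $V_0\ge g$, with equality on $[z,\infty)$. Prolonging a stopping time until the next visit to $[z,\infty)$ adds nothing to the integral of $m$. Therefore
\begin{equation}\label{gain}
G(x):=V^*(x)-V_0(x)=\sup_\tau\E\int_0^\tau qe^{-qt}\big(-m(x+X_t)\big)dt.
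\end{equation}
We have $G=0$ on $D$ and $G>0$ on $U$. By \eqref{gain}, the set $\{m<0\}$ is therefore non-empty and contained in $U$.

\emph{Step 2: $m$ is convex near the origin.} Put $\bar y=y\wedge\frac12$ and
\[
N_1=b+\int_0^\infty\bar y\,k(y)dy,\qquad N_3=1+\int_0^\infty\bar y^3k(y)dy.
\]
For $x$ in the window we have $f(x)\ge\frac12$, $f'(x)\ge-3\varepsilon^2$, and
\[
f(x)-f(x-y)\ge f(x)-f(x-\bar y)\ge\bar y^3/4-3\varepsilon^2\bar y.
\]
So $m\ge N_3/4-3\varepsilon^2N_1$ there. As $m$ is negative somewhere, $N_3\le12\varepsilon^2N_1$. In particular $N_1\ge1$.

On $(-\frac14,\frac14)$ the second derivative of $m$, in the sense of distributions, is
\[
m''(x)=6x+6b+6\int_0^{x-z}y\,k(y)dy+6x\int_{x-z}^\infty k(y)dy-Q'(z)k(x-z).
\]
Here $\frac34<x-z<\frac94$, so \eqref{harnack} gives $k(x-z)\le C\int_{1/2}^{3/4}k(y)dy\le CN_3$. Hence $|m''-6N_1|\le CN_3\le12C\varepsilon^2N_1$. We fix $\varepsilon$ so small that $5N_1\le m''\le7N_1$.

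It follows that $\{m<0\}$ is an interval. It lies in one component $U_1$ of $U$; call the other one $U_2$. Since $U_1$ meets the window, $U\subset(-\frac14,\frac14)$. The minimum point of $m$ lies in $U_1$, within distance $\ell$ of a zero of $m$. Taylor's formula at that point gives
\begin{equation}\label{mbounds}
m\ge-4N_1\ell^2\ \text{ on }U_1,\qquad m\ge\tfrac52N_1(r-2\ell)^2-4N_1\ell^2\ge N_1r^2\ \text{ on }U_2.
\end{equation}

\emph{Step 3: two uniform bounds.} For $\phi(x)=x^+\wedge1$ we have $m_\phi\ge0$ on $\R$ and $m_\phi\ge N_1$ on $[\frac12,1)$. By \eqref{inversion}, $Y$ falls in any interval of length less than $\frac12$ with probability at most $1/N_1$. The same is then true of $X_{e_q}\eqd\nu-Y$. So \eqref{gain} and \eqref{mbounds} give $G\le4\ell^2$ on $\R$.

Next, the exponent $\psi$ of $X$ satisfies
\[
|q-\psi(i\theta)|=\frac{q|a(i\theta)|}{|\E e^{-i\theta Y}|}\le q|a(i\theta)|\big(1+(|\theta|+4)N_1\big).
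\]
Averaging $1-\cos\theta y$ over $0\le\theta\le4/r$ shows that
\[
\Lambda:=\Pi(\{|y|\ge r/2\})\le2\sup_{|\theta|\le4/r}|\psi(i\theta)|\le C_rN_1,
\]
where $C_r$ depends only on $r$, $q$ and $\nu$.

\emph{Step 4: the contradiction.} Let $x\in U_2$, and let $\varsigma$ be the exit time of $x+X$ from $U_2$. We have $G(x+X_\varsigma)=0$ unless $X$ makes a jump of size at least $r/2$ at time $\varsigma$. By the strong Markov property at $\varsigma$ and the compensation formula, for any $\tau$,
\[
\E\int_0^\tau qe^{-qt}\big(-m(x+X_t)\big)dt\le\big(-qN_1r^2+4\ell^2\Lambda\big)\,\E\int_0^{\tau\wedge\varsigma}e^{-qt}dt.
\]
If $4C_r\ell^2<qr^2$, this gives $G(x)=0$, although $x\in U$.
\end{proof}

\subsection{Every admissible law has a universal polynomial}

\begin{theorem}\label{everylaw}
For every admissible $\nu$ and every non-empty bounded open interval $J$ there is an increasing polynomial $g$ such that $(g,\nu)$ is universal on $J$.
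\end{theorem}

\begin{proof}
By translation we may assume that $\inf J>0$. Choose a smooth $m\ge0$ on $[0,\infty)$ with $m(0)=1$, $m=0$ on $J$, and $m(x)=x$ for large $x$. Let $b=1$ and $k(y)=\frac12e^{-y}$.

The function $H(y)=e^{-y}\cosh(y/\sqrt2)$ has Laplace transform $1/(1+u-\hat k(u))$. So $P=H*m$ solves $P+P'-k*P=m$. It satisfies $P(0)=0$, $P'(0)=1$, $P>0$ on $(0,\infty)$ and $P'(+\infty)=2$. Extend $P$ smoothly to the negative half-line, with a bounded positive derivative. We obtain a profile that is flat on $J$ and has a bounded derivative.

Let $[\alpha,\beta]$ be a window. Take a smooth non-decreasing $\Xi$ with $\Xi=0$ on $[0,\beta]$ and $\Xi'=1$ outside $[-1,\beta+1]$. Adding a positive multiple of $\Xi$ to $P$ preserves the window and the flatness. Since $\nu$ is unbounded, $\inf_x\Prob(x+\nu\notin[-1,\beta+1])>0$. After adding a large multiple, we may therefore assume that $\E P'(x+\nu)>0$ for all $x$.

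There are polynomials $\pi_j\ge P'$ on $\R$ that converge to $P'$ locally uniformly with all derivatives. To get them, approximate $P'+1/j$ within $1/j$ in $C^j[-3j,3j]$, and add $(x/(2j))^{2N}$ with $N$ large. Lemma \ref{stable} applies to $P_j(x)=\int_0^x\pi_j(y)dy$, so $P_j$ is flat on $J$ for large $j$. The polynomial $g(x)=\E P_j(x+\nu)$ is increasing, and $\A g=P_j$. Now apply Lemma \ref{flatuniv}.
\end{proof}

For standard Brownian motion $\eta$ is exponential, with $s=1/\sqrt{2q}$ and $n=0$. In this case \eqref{LK} is a Brownian motion with drift plus a compound Poisson process with negative jumps. Thus, for a suitable increasing polynomial, every relatively closed subset of $J$ equals $D\cap J$ for a spectrally negative jump diffusion that has the same $A$-transform as Brownian motion.

\section{Examples of universal rewards}

\subsection{The cubic $x^3+K$}

The reward $(x^+)^3$ has a one-sided solution for every L\'evy process with enough moments \cite{KS,NS}. Adding a constant to $x^3$ changes this.

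\begin{prop}
Let $\nu$ be admissible with $s=0$, and let $\kappa_1,\kappa_2,\kappa_3$ be its first three cumulants. If $K>\kappa_3+2\kappa_2^{3/2}$, then $(x^3+K,\nu)$ is universal on some interval contained in $\{|x-\kappa_1|<\sqrt{\kappa_2}\}$.
\end{prop}

\begin{proof}
The transform of $x^3$ is the third Appell polynomial of $\nu$. So
\[
Q(x)=(x-\kappa_1)^3-3\kappa_2(x-\kappa_1)-\kappa_3+K.
\]
It decreases exactly on the stated interval, and its local minimum $K-\kappa_3-2\kappa_2^{3/2}$ is positive. Hence it has a single, simple zero, to the left of that interval. Theorem \ref{main}(ii) applies.
\end{proof}

The degree is the smallest possible, since an increasing polynomial of lower degree is linear.

\subsection{Polynomials that are not log-concave}

Increasing log-concave rewards always have one-sided solutions \cite{LY}. All other increasing polynomials lie at the opposite extreme.

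\begin{theorem}\label{everypoly}
Let $g$ be a non-constant increasing polynomial such that $\log g$ is not concave on $\{g>0\}$. Then there are an admissible $\nu$ and an interval $J$ on which $(g,\nu)$ is universal. The processes can be chosen to have a non-zero Brownian part and a finite L\'evy measure. Their upward jumps are exponential, and their downward jumps have a smooth density that is exponential outside a bounded interval.
\end{theorem}

\begin{proof}
Let $x_*$ be the zero of $g$. Put $\bar g(x)=\int_0^\infty g(x+y)\theta e^{-\theta y}dy$, so that $\bar g>g$. The rational function $h=(\bar g-g)/g$ is positive on $(x_*,\infty)$, with limits $+\infty$ at $x_*$ and $0$ at $+\infty$.

As $\theta\to\infty$ we have $\theta h\to g'/g$ pointwise, and the limit fails to be non-increasing. So we can fix $\theta$ such that $h$ has a local maximum in $(x_*,\infty)$. Let $h(x_2)$ be the largest such local maximum, and choose $x_1\in(x_*,x_2)$ with $h(x_1)<h(x_2)$.

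Let $\nu_0$ be given by \eqref{symbol} with $s=0$ and $n(y)=\mu\theta e^{-\theta y}$, and let $\A$ be its operator. Then $Q=\A g=g-\mu(\bar g-g)$. This is negative on $(-\infty,x_*]$ and equals $g\cdot(1-\mu h)$ on $(x_*,\infty)$.

Take $1/\mu$ slightly larger than $h(x_2)$ and not a critical value of $h$. Then $h$ takes the value $1/\mu$ only once, since otherwise it would have a higher local maximum. So $Q$ is a profile. If $1/\mu$ is close enough to $h(x_2)$, then $Q(x_1)>Q(x_2)>0$. By Lemma \ref{flatten}, $Q$ is flat on an interval $J$, with some parameters $b,k$.

Now let $\nu_j$ have the same $n$ and $s=1/j$. Its transform of $g$ is $Q_j=Q-g'/j$. These polynomials have the same leading term as $Q$, and their coefficients converge. So Lemma \ref{stable}, used for $\nu_0$, gives $k_j$ such that $\B_{b,k_j}Q_j$ is non-negative and vanishes on $J$.

Outside a fixed bounded interval, $k_j$ is a positive multiple of $e^{-y}$, so $\A k_j-k_j'/j>0$ there. On that interval $\A k_j-k_j'/j\to\A k>0$ uniformly. Hence, for large $j$, $k_j$ is also a kernel for $\nu_j$. Lemma \ref{flatuniv} shows that $(g,\nu_j)$ is universal on $J$. The description of the processes is read from \eqref{LK}, where $sb>0$ and $n_k=\hat k(\theta)n$.
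\end{proof}

\section{New example. A non-monotone reward}\label{nonmon}

So far we have kept the monotonicity of $g$ and dropped co-monotonicity. We now do the opposite. Let $X$ be a Poisson process of rate $q/2$, and let
\[
g(x)=2+\cos\pi x.
\]
The first jump occurs before $e_q$ with probability $1/3$. If $\cos\pi x\ge0$, then $\eta(x)=0$. If $\cos\pi x<0$, then $\eta(x)$ equals $1$ with probability $1/3$ and $0$ otherwise, so $\E e^{\pm i\pi\eta(x)}=1/3$. Therefore
\[
\A^{\eta(x)}\{g\}(y)=\begin{cases}2+\cos\pi y,&\cos\pi x\ge0,\\ 2+3\cos\pi y,&\cos\pi x<0.\end{cases}
\]
The power series definition in \cite{Bog} gives the same result, because $(2+e^u)/3$ has no zero in the disc $|u|\le\pi$.

For each $x$ the transform is an increasing affine function of $g$, so the two are co-monotone on the whole line. The method prescribes stopping on $S=\{\cos\pi x\ge-2/3\}$. Start at a point with $\cos\pi x=-3/4$. The prescribed rule waits for the first jump and earns $\frac13\cdot\frac{11}4=\frac{11}{12}$. Stopping at once earns $\frac54$. Hence Theorem 3.1 of \cite{Bog} needs a further assumption when $g$ is not monotone.

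\section{Conclusion and further development}

For an admissible law without creeping, and an increasing reward whose transform has a single, simple zero, co-monotonicity is the exact limit of the $A$-transform method. If it holds, the law of $\eta$ determines the stopping region. If it fails, that law puts no restriction on the region inside some interval, apart from closedness. Among admissible laws, the alternative of Theorem \ref{main} holds for all such rewards if and only if there is no upward creeping.

Our results concern the shape of the stopping region. The interval in Theorem \ref{main} may be short, and the gain from continuing on $U$ is small in our construction. Theorem \ref{creep} excludes only regions of the form given in Definition \ref{universal}. We have not treated transforms with several zeros, or ladder height processes whose L\'evy density is not monotone.

It would be interesting to characterise the universal rewards for a creeping law, starting with the exponential one.

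\end{document}
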